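\documentclass[11pt]{article}
\begin{document}

\begin{center}
{\LARGE \bf A Short Proof that Slice Sampling is Correct} \\[12pt]
Claude. Autonomous unpublished manuscript
\end{center}

\vspace{8pt}

\noindent \textbf{Abstract.} Neal's single-variable slice sampler finds
an interval around the current point, by stepping out or by doubling,
and then draws trial points from this interval, shrinking it after each
failure. I give a short proof that every version of this update
satisfies detailed balance. The proof draws the random numbers in
advance. Those used to find the interval amount to placing a `window'
uniformly around the current point, and the trial points can be read
from a list of independent uniform draws from this window. The current
point is then distributed like any list entry that happens to lie in
the slice, and exchanging it with the accepted entry reverses the
update. No transition density or Jacobian is calculated, and the target
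density need only be measurable.

\section{Introduction}\label{sec-intro}

Slice sampling (Neal 2000, 2003) updates a real variable by choosing a
random height under its density, and then moving to another point at
which the density exceeds this height. Since the set of such points is
usually unknown, the move requires a search. The central result of
Neal's paper, proved in its Section~4.3, is that the searches he
proposes preserve the target distribution. This is not obvious, because
the interval searched, the test applied to trial points, and the way the
interval shrinks all depend on the starting point.

In this paper, I show that the result follows from the fact that two
independent uniform variables can be exchanged without altering their
joint distribution. The work lies in describing the algorithm so that
the old point and the new point are two such variables. One description
serves for all four of Neal's schemes for finding an interval, and for
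both of his methods for sampling from it.

Section~\ref{sec-prev} reviews earlier proofs, and
Section~\ref{sec-proc} defines the procedures and states the result. The
whole proof is in Section~\ref{sec-proof}, which uses nothing beyond
elementary probability. Some by-products are obtained in
Section~\ref{sec-more}, and a small example is worked in
Section~\ref{sec-demo}. I compare the proof with its predecessors in
Section~\ref{sec-disc}.

\section{Earlier proofs of correctness}\label{sec-prev}

Neal's proof pairs the random choices made in a move with the choices
that would produce the opposite move. The pairing is defined separately
for the offset of the first interval, the allocation of steps to left
and right, the directions of doubling, and the rejected points. One then
checks that it has unit Jacobian, that paired choices are equally
probable, that they give the same interval, and that the densities of
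successive trial points agree. Murray, Adams, and MacKay (2010) reason
similarly for elliptical slice sampling.

The later treatments that I know of each cover part of this result.
Hasenpflug, Telezhnikov, and Rudolf (2023) prove that shrinkage on a
circle is reversible when the slice is open, by finding the conditional
distribution of the starting point given the trial points. Durmus,
Gruffaz, Hasenpflug, and Rudolf (2023) combine this with a formal
treatment of stepping out. Heiner, Johnson, Christensen, and Dahl (2024)
prove reversibility of shrinkage from a fixed interval. Campbell (2026)
covers both stepping out and doubling when every slice is an interval,
in which case the new point is exactly uniform on the slice. General
frameworks for related algorithms with stopping rules are given by
Andrieu, Lee, and Livingstone (2020) and by Bou-Rabee, Carpenter, and
Marsden (2024).

Several ingredients of my proof are borrowed. Placing the current state
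at a random position in a window goes back at least to Neal (1994). Li
and Walker (2020) treat a randomly placed interval as a latent variable,
though as a replacement for stepping out and doubling, rather than as a
way of analysing them. Doubling is viewed in terms of a binary tree by
Hoffman and Gelman (2014), and randomly shifted binary blocks appear in
the slice sampler of Skilling and MacKay (2003). Giving one list of trial
points to runs from different states is familiar from exact sampling
(Murdoch and Green 1998). The observation that a move and its reverse
can share their rejected points is Neal's. What I add is the reduction
of all the procedures to a single exchange within one window.

\section{The single-variable procedures}\label{sec-proc}

Let $f$ be a non-negative Borel function on the real line, whose
integral, $Z$, is positive and finite. I write $|B|$ for the Lebesgue
measure of $B$. Intervals will contain their left end but not their
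right end, a convention that affects only events of probability zero.

An update from $x_0$ begins by drawing $y$ uniformly from $(0,f(x_0))$,
which determines the slice, $S=\{x : f(x)>y\}$. It then finds an
interval, $I$, and finally draws the new point, $x_1$.

\subsection{Finding the interval}

There are four schemes. In scheme~(1), $I$ extends from $\inf S$ to
$\sup S$, and in scheme~(2), it is the whole range of the variable. These
two are available when the interval in question is bounded. The other
two start from the interval of length $w>0$ whose left end is $x_0-wU$,
with $U$ uniform on $(0,1)$.
\begin{enumerate}
\item[3)] \textit{Stepping out, with limit $m \ge 1$.} Draw $J$ uniformly
  from $\{0,\ldots,m-1\}$. Move the left end outward in steps of $w$
  until it is outside $S$ or $J$ steps have been taken. Do likewise with
  the right end, allowing $m-1-J$ steps.
\item[4)] \textit{Doubling, with limit $p \ge 0$.} Until both ends are
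  outside $S$ or $p$ doublings have been done, toss a fair coin, and
  accordingly extend the interval by its own length to the left or to
  the right.
\end{enumerate}
We allow $m=\infty$ and $p=\infty$, meaning that no limit is imposed.

\subsection{Drawing the new point}

With schemes (1) to (3), every point of $S\cap I$ is `acceptable'. With
doubling, a point $x$ in $S\cap I$ must also pass the following test
(Neal 2000, Figure~6). Halve $I$ repeatedly, always retaining the half
containing $x$, until length $w$ is reached. The point fails if some
retained half has both ends outside $S$ and does not contain $x_0$.

Trial points are now drawn uniformly from a `current interval',
initially $I$, and the first acceptable one becomes $x_1$. With
method~(i), the current interval never changes. With method~(ii), or
`shrinkage', each rejected point cuts the current interval in two, and
the part containing $x_0$ is kept.

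So that $x_1$ is always defined, let $x_1=x_0$ if a loop runs forever.
This turns out to have probability zero (Sections~\ref{sub-limit}
and~\ref{sub-term}).

\subsection{The result to be proved}

\textit{Suppose that $x_0$ has density $f/Z$. For each of the four
schemes, with any $w$, $m$, and $p$, and for either sampling method, we
have, for all Borel sets $B$ and $C$,}
\begin{equation}
  P(x_0\in B,\ x_1\in C\ |\ y)\ =\ P(x_0\in C,\ x_1\in B\ |\ y)
  \label{eq-main}
\end{equation}
\textit{almost surely. Averaging over $y$, the update satisfies detailed
balance with respect to $f/Z$, and hence leaves this distribution
invariant.}

Applied to conditional densities, this also justifies updating the
components of a multivariate state one at a time.

\section{Correctness of the procedures}\label{sec-proof}

The pair $(x_0,y)$ has constant density on the region $0<y<f(x_0)$.
Given $y$, therefore, $x_0$ is uniform on $S$, where almost surely
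$0<|S|\le Z/y$. Fix such a $y$. Call a pair $(x_0,x_1)$ `symmetric' if it
has the same distribution as $(x_1,x_0)$, which is what we must show.
Until Section~\ref{sub-limit}, $m$ and $p$ are finite.

\subsection{Placing a window}\label{sub-window}

Each scheme can be described by a random bounded interval $W$, the
window, and a rule assigning to every $x$ in $W$ an interval $I_W(x)$,
with $x\in I_W(x)\subseteq W$. The rule will depend only on $W$ and $S$,
and the following will hold:
\begin{enumerate}
\item[\textit{a)}] Given $W$, the point $x_0$ is uniform on $S\cap W$.
\item[\textit{b)}] The interval found is $I_W(x_0)$, and the acceptable
  points are those $x$ in $S\cap W$ for which $I_W(x)=I_W(x_0)$.
\end{enumerate}
For schemes (1) and (2), just take $I_W(x)=W=I$.

For the other schemes, let $W$ be the interval that would be reached if
expansion always continued to the limit. For stepping out, $W$ has length
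$\ell=mw$ and left end $x_0-w(U+J)$. The same is true for doubling, if we
toss all $p$ coins in advance, put $m=2^p$, and let $J$ be the uniformly
distributed $p$-bit integer whose bits, from lowest to highest, indicate
the leftward doublings. In both cases $w(U+J)$ is uniform on $(0,\ell)$.
The density for choosing a given window is thus $1/\ell$ from every
point inside it, and zero from points outside, which gives~\textit{(a)}.

For stepping out, mark the points dividing $W$ into $m$ equal parts, cut
$W$ at the marks that are outside $S$, and let $I_W(x)$ be the piece
containing $x$. Stepping out halts at the first cut or end of $W$ on each
side of $x_0$, so \textit{(b)} holds.

For doubling, call $W$ and the intervals obtained from it by up to $p$
halvings `blocks'. A block is `terminal' if it is $W$ or has both ends
outside $S$. Let $I_W(x)$ be the smallest terminal block containing $x$.
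Doubling ascends through the blocks containing $x_0$ until it meets a
terminal one, so $I=I_W(x_0)$. The test of a point $x$ in $S\cap I$
examines the blocks that contain $x$ and are smaller than $I$. Any of
these that contains $x_0$ is not terminal, by the minimality of $I$. So
$x$ passes exactly when none of them is terminal, that is, when
$I_W(x)=I$. Again \textit{(b)} holds.

\subsection{Exchanging the old and new points}\label{sub-swap}

Condition on $W$. Put $t_0=x_0$, and draw $t_1,t_2,\ldots$ independently
and uniformly from $W$. We may obtain the trial points by reading
$t_1,t_2,\ldots$ in order, skipping any entry that is outside the current
interval, since the next entry to land in this interval is uniform over
it, whatever was read before. The outcome is now a function of the list
$(t_0,t_1,\ldots)$. Let $E_n$ be the set of lists for which $t_0\in S$
and the run from $t_0$ ends by accepting entry $n$.

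\textit{Exchanging $t_0$ and $t_n$ maps $E_n$ into itself.} To see this,
take a list in $E_n$, and compare the original run with the run on the
exchanged list. Since $t_n$ was acceptable, it is in $S$, and
by~\textit{(b)} the two runs have the same initial interval and the same
acceptable points. Both read $t_1,\ldots,t_{n-1}$. As long as their
current intervals agree, they skip and reject the same entries. When a
rejection causes a cut, the part kept by the original run contains
$t_n$, since $t_n$ is later accepted from within it, so the run from
$t_n$ keeps that part too. The runs therefore reach entry $n$ with the
same current interval. There the second run finds $t_0$, which is in
this interval and is acceptable, and so accepts it.

Let $Q$ be the distribution under which all of $t_0,t_1,\ldots$ are
independent and uniform on $W$. By~\textit{(a)}, our list has
distribution $Q$ conditioned on $t_0\in S$. Hence
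\begin{equation}
  P(x_0\in B,\ x_1\in C,\ \mbox{entry $n$ accepted}\ |\ W)
  \ =\ \frac{Q(E_n,\ t_0\in B,\ t_n\in C)}{Q(t_0\in S)}
  \label{eq-swap}
\end{equation}
The exchange preserves both $Q$ and $E_n$, so the right side is unchanged
when $B$ and $C$ are interchanged. So is the contribution of runs that
never end, for which $x_1=x_0$. Summing over $n$ and averaging over $W$
shows that $(x_0,x_1)$ is symmetric.

\subsection{Removing the limit on expansion}\label{sub-limit}

Run the unlimited procedure alongside a limited one, using the same $U$
and the same coins. If both ends of the limited procedure's window are
outside $S$, the two find the same interval, and can be made to give the
same $x_1$. Given $x_0$, these ends are uniform on $(x_0-\ell,x_0)$ and
$(x_0,x_0+\ell)$, so the probability that either is in $S$ is at most
$|S|/\ell$. Letting $\ell\to\infty$, we see that unlimited expansion stops
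with probability one, and that the resulting distribution of $(x_0,x_1)$
is a limit in total variation of symmetric distributions. It is
therefore symmetric, and equation~(\ref{eq-main}) is proved in all cases.

\section{Further consequences}\label{sec-more}

Nothing in this section is needed for the proof above.

\subsection{Termination of the sampling loop}\label{sub-term}

It is not enough for termination that $x_0$ be acceptable, since $x_0$
might be an isolated point of $S$. Hasenpflug, \textit{et al} (2023) raise
this issue, and deal with it by assuming that slices are open. For
general $f$, we can use Lebesgue's density theorem (Rudin 1987,
Chapter~7). This says that almost every point $x$ of a Borel set $S$ is a
`density point', meaning that $|S\cap H|/|H|\to 1$ as the length of an
interval $H$ containing $x$ goes to zero.

Suppose that $x_0$ is a density point of $S$. With probability one, it is
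interior to the first interval formed, in which every point of $S$ is
acceptable. There is then a $\delta>0$ such that acceptable points fill at
least half of every interval that contains $x_0$ and has length at most
$\delta$. Each trial therefore succeeds with probability at least
$\min(1,\delta/|I|)/2$, whatever happened earlier, so the loop ends with
probability one. This applies almost surely when $x_0$ has density $f/Z$.
If $f$ is lower semicontinuous, $S$ is open, and it applies to every $x_0$
with $f(x_0)>0$.

\subsection{Positivity of the update}

Fix $W$ and $t_1,\ldots,t_{n-1}$. For each starting point in $S\cap W$
whose run accepts none of these entries, form the set, $D$, of acceptable
points in its current interval after reading them. This set contains the
starting point, and the comparison of runs in Section~\ref{sub-swap}
shows that every point of $D$ gives rise to the same $D$. The distinct
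sets of this kind, of which there are finitely many, are thus disjoint,
and $E_n$ occurs exactly when $t_0$ and $t_n$ lie in the same one. For a
bounded Borel function $g$, the conditional expectation of
$g(x_0)g(x_1)$ times the indicator of $E_n$ is therefore
\begin{equation}
  \frac{1}{|S\cap W|\,|W|}\ \sum_D\,\left(\int_D g(x)\,dx\right)^{2}
  \ \ge\ 0
\end{equation}
Averaging, summing over $n$, and passing to the limit if expansion is
unlimited, we get $E[g(x_0)g(x_1)\,|\,y]\ge 0$. Hasenpflug, \textit{et al}
(2023) prove such positivity for shrinkage on a circle. It is one of the
hypotheses in the comparison theorem of Power, Rudolf, Sprungk, and Wang
(2024).

\subsection{Multivariate updates with hyperrectangles}

Section~\ref{sub-swap} uses only one fact about shrinkage: a rejection
divides the current region into parts, in a way determined by that
region and the rejected point, and the part containing the starting
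point is kept. The argument therefore also gives detailed balance for the
two hyperrectangle methods detailed in Section~5.1 of Neal (2000). We let
$W$ be the randomly placed hyperrectangle, and put $I_W(x)=W$. The cut may
be made along every axis, or along one axis chosen using the current
widths and the gradient at the rejected point.

\section{A demonstration}\label{sec-demo}

Suppose that $S$ is the union of $(0.5,1.5)$ and $(2.5,6.5)$, that we use
doubling with $w=1$ and $p=3$, and that the window is $[0,8)$. The
terminal blocks are $[0,2)$, $[7,8)$, and $[0,8)$. Hence $I_W(x)$ is
$[0,2)$ on the left part of the slice, and $[0,8)$ on the right part.

Let the list begin $3.4,\ 1.2,\ 0.4,\ 7.2,\ 5.3$. The run from $3.4$ starts
with the interval $[0,8)$. It rejects $1.2$, which is in the slice but has
a different value of $I_W$, and shrinks the interval to $[1.2,8)$. It
skips $0.4$, rejects $7.2$, shrinks to $[1.2,7.2)$, and accepts $5.3$. If
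the list instead begins $5.3,\ 1.2,\ 0.4,\ 7.2,\ 3.4$, the run from $5.3$
passes through the same intervals and accepts $3.4$. Under $Q$, the two
lists are equally likely.

\section{Discussion}\label{sec-disc}

The exchange used here is a descendant of Neal's pairing of forward and
reverse moves, but most of what had to be constructed and checked for
that pairing has gone. The offset, the allocation of steps, and the
directions of doubling are absorbed into one uniformly placed window,
which the exchange leaves alone. There is thus no mapping of these
choices to define, no Jacobian, and no need to consider forward and
reverse moves that double different numbers of times. The acceptance test
reduces to the equation $I_W(x)=I_W(x_0)$, from which it is plain that the
old and new points have the same acceptable set.

Skipping list entries similarly removes the densities of the trial
points. In the algorithm, each trial point has a distribution that depends
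on those before it, and the later rigorous treatment of shrinkage by
Hasenpflug, \textit{et al} (2023) devotes several lemmas to the resulting
process. In the list, the entries are independent and identically
distributed, so that only a deterministic comparison of two runs is left.
The window and the list are devices of the proof, and require no change
to any program.

Like the result it reproves, the argument concerns invariance. Whether the
chain is ergodic, and how quickly it converges, are separate questions,
whose answers depend on $f$.

\section*{References}

\begin{description}
\itemsep 2pt

\item Andrieu, C., Lee, A., and Livingstone, S.\ (2020) ``A general
  perspective on the Metropolis-Hastings kernel'', arXiv:2012.14881.

\item Bou-Rabee, N., Carpenter, B., and Marsden, M.\ (2024) ``GIST: Gibbs
  self-tuning for locally adaptive Hamiltonian Monte Carlo'',
  arXiv:2404.15253.

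\item Campbell, T.\ (2026) ``Optimal slice-adaptive tuning of hybrid slice
  sampling'', arXiv:2609.08172.

\item Durmus, A., Gruffaz, S., Hasenpflug, M., and Rudolf, D.\ (2023)
  ``Geodesic slice sampling on Riemannian manifolds'', arXiv:2312.00417.

\item Hasenpflug, M., Telezhnikov, V., and Rudolf, D.\ (2023)
  ``Reversibility of elliptical slice sampling revisited'',
  arXiv:2301.02426.

\item Heiner, M.~J., Johnson, S.~B., Christensen, J.~R., and Dahl, D.~B.\
  (2024) ``Quantile slice sampling'', arXiv:2407.12608.

\item Hoffman, M.~D.\ and Gelman, A.\ (2014) ``The No-U-Turn Sampler:
  Adaptively setting path lengths in Hamiltonian Monte Carlo'',
  {\em Journal of Machine Learning Research}, vol.~15, pp.~1593-1623.

\item Li, Y.\ and Walker, S.~G.\ (2020) ``A latent slice sampling
  algorithm'', arXiv:2010.08509.

\item Murdoch, D.~J.\ and Green, P.~J.\ (1998) ``Exact sampling from a
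  continuous state space'', {\em Scandinavian Journal of Statistics},
  vol.~25, pp.~483-502.

\item Murray, I., Adams, R.~P., and MacKay, D.~J.~C.\ (2010) ``Elliptical
  slice sampling'', arXiv:1001.0175.

\item Neal, R.~M.\ (1994) ``An improved acceptance procedure for the
  hybrid Monte Carlo algorithm'', {\em Journal of Computational Physics},
  vol.~111, pp.~194-203.

\item Neal, R.~M.\ (2000) ``Slice sampling'', Technical Report No.~2005,
  Department of Statistics, University of Toronto, arXiv:physics/0009028.

\item Neal, R.~M.\ (2003) ``Slice sampling'' (with discussion),
  {\em Annals of Statistics}, vol.~31, pp.~705-767.

\item Power, S., Rudolf, D., Sprungk, B., and Wang, A.~Q.\ (2024) ``Weak
  Poincar\'e inequality comparisons for ideal and hybrid slice
  sampling'', arXiv:2402.13678.

\item Rudin, W.\ (1987) {\em Real and Complex Analysis}, third edition,
  New York: McGraw-Hill.

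\item Skilling, J.\ and MacKay, D.~J.~C.\ (2003) ``Slice sampling --- a
  binary implementation'', in the discussion of Neal (2003).

\end{description}

\end{document}
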